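# Balanced Normalized Cuts of Gaussian Kernel Graphs in One Pass and Sublinear Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—Spectral clustering is a relaxation of the normalized cut problem on the kernel graph of a point set. We show that for the Gaussian kernel, with its unit diagonal included, the optimum over balanced partitions can be estimated from a stream in sublinear memory. Fix β < 1/2 and ε > 0. Our algorithm reads n points once, stores O(n^{1−δ}) of them, and estimates to within ε the least normalized cut of a bipartition whose sides each hold a β fraction of the volume. Here δ > 0 depends only on β and ε. The dimension, bandwidth, spectrum and order of the stream are arbitrary. For any fixed k ≥ 3 clusters and β < 1/k, the estimate loses a further factor of 16. The exponent δ is very small, and the post-processing takes time exponential in the memory. We also prove that, for small ε, polynomial memory is necessary, and that linear memory is necessary if the balance condition is dropped or the kernel is replaced by the high-dimensional cosine kernel.**

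## I. Introduction

Spectral clustering joins every two data points by an edge weighted by a kernel, and looks for a partition with a small normalized cut [21]. Doing this on a stream is difficult for three reasons: 1) an edge is seen only if its earlier endpoint is still in memory when the later one arrives, 2) the degree of a point depends on points that have not yet arrived, and 3) high-dimensional data need not have dense regions that a few representatives can summarize.

Yoo, Huang and Kasiviswanathan [22] proposed a one-pass method for the cosine and Gaussian kernels. They reduce the second kernel to the first by random features, freeze each degree on arrival, and sketch the resulting matrix. Their analysis assumes separated eigenvalues and compares the sketch with that modified matrix. It leaves a basic question open. Can one pass and o(n) memory tell whether the true kernel graph of high-dimensional data has a good clustering? We show that for balanced clusterings the answer is yes for the Gaussian kernel and no for the cosine kernel.

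The first challenge is that a Gaussian kernel graph has edges of every strength. Edges that are light compared with the degrees can be handled by sampling points, but sampling destroys the heavy ones. We use the fact that heavy edges are short in Euclidean space. This lets us replace their contribution by a convex function, with almost no loss when k = 2. A constant number of local gradient steps then produces a nearly optimal fractional clustering.

The second challenge is that these steps need the neighborhood of a point, part of which has passed by the time the point is sampled. They also depend on exponentially many possible choices of global parameters. We give an estimator that uses only later neighbors, and prove that it is accurate for all parameter choices at once.

Let the number of clusters k, the balance β < 1/k and the error ε be fixed, and let n be known. Our results are as follows.

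(a) For the Gaussian kernel with unit diagonal, as in [22], one pass and O(n^{1−δ}) stored points estimate the optimal β-balanced normalized cut. The error is ε for k = 2, and a factor of 16 plus ε for k ≥ 3. The memory also defines a random, nearly balanced partition of that expected quality, and a second pass can label any n^{0.9} given points (Theorem 3.7).

(b) For k = 2 and small ε, the same task needs Ω(n) bits for the cosine kernel in dimension O(n), and n^{Ω(1)} bits for the Gaussian kernel (Theorem 5.2). Without balance, the Gaussian kernel also needs Ω(n) bits (Proposition 5.3).

To our knowledge, (a) is the first sublinear-memory guarantee for this objective that holds for every Euclidean point set. It is a result about memory, and the algorithm is not a practical one.

## II. Background

We write $[n]=\{1,\dots,n\}$. The Euclidean norm is $\|\cdot\|$, the entrywise $\ell_1$ norm is $\|\cdot\|_1$, and the probability simplex in $\mathbb R^k$ is $\Delta_k$. An $n\times k$ matrix $f$ has rows $f_i$, columns $\mathbf f_a$ and entries $f_{ia}$. Constants in $O(\cdot)$ may depend on $k$ and $\beta$. Those in $O_\gamma(\cdot)$ may also depend on a constant $\gamma$ introduced below. Throughout, $n$ is sufficiently large.

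### A. Normalized Cuts

The stream $\mathbf y_1,\dots,\mathbf y_n\in\mathbb R^m$ is fixed in advance, and $n$ is known. We count stored points and real numbers. After rescaling by the bandwidth, the Gaussian affinity matrix $W$ has entries
$$w_{ij}=\exp(-\|\mathbf y_i-\mathbf y_j\|^2),\qquad\text{including } w_{ii}=1 .$$
Let $d_i=\sum_j w_{ij}$ and $V=\sum_i d_i\ge n$. Since $W$ is positive semidefinite, Cauchy–Schwarz gives $d_i^2\le w_{ii}V$. Hence, for all $i$ and $R\ge 0$,
$$1\le d_i\le\sqrt V,\qquad |\{j:\|\mathbf y_j-\mathbf y_i\|\le R\}|\le d_i\,e^{R^2}. \tag{1}$$

For $A\subseteq[n]$, let $\mathrm{vol}(A)=\sum_{i\in A}d_i$ and $\mathrm{cut}(A)=\sum_{i\in A,j\notin A}w_{ij}$. The normalized cut of a partition is
$$\mathrm{NCut}(A_1,\dots,A_k)=\sum_{a=1}^k\frac{\mathrm{cut}(A_a)}{\mathrm{vol}(A_a)}\in[0,k],$$
where an empty part contributes 1. A partition is *$\beta$-balanced* if every part has volume at least $\beta V$. We fix $0<\beta<1/k$ and write $\mathrm{OPT}$ for the least normalized cut of such a partition.

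*Lemma 2.1:* Let $n^{-1/2}\le\eta\le\beta/2$. Every $(\beta-\eta)$-balanced partition has normalized cut at least $\mathrm{OPT}-O(\eta)$.

*Proof:* While some part has volume below $\beta V$, move a point into it from the largest part. The largest part keeps volume at least $V/k-\sqrt V\ge\beta V$. In total, volume at most $k(\eta V+\sqrt V)$ is moved, so every cut and every volume changes by $O(\eta V)$. ■

The same procedure shows that $\beta$-balanced partitions exist.

### B. Tools

We use four published results.

*Theorem 2.2 (Projected gradient descent [3]):* Let $F$ be a convex function on a Euclidean space with $K$-Lipschitz gradient, and let $x^*$ minimize it over a closed convex set. Projected gradient descent from a feasible $x^0$ with step $1/K$ satisfies $F(x^t)-F(x^*)\le K\|x^0-x^*\|^2/(2t)$.

*Theorem 2.3 (Vector contraction [17]):* Let $\Theta$ be finite. Suppose $\phi_\ell:\Theta\to\mathbb R$ and $\Psi_\ell:\Theta\to\mathbb R^{q_\ell}$ satisfy $|\phi_\ell(\theta)-\phi_\ell(\theta')|\le\|\Psi_\ell(\theta)-\Psi_\ell(\theta')\|$ for all $\theta,\theta'$. For independent uniform signs $\sigma$,
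$$\mathbb E\max_\theta\sum_\ell\sigma_\ell\phi_\ell(\theta)\le\sqrt2\;\mathbb E\max_\theta\sum_{\ell,i}\sigma_{\ell i}\Psi_\ell(\theta)_i .$$

*Theorem 2.4 (Correlated rounding [13]):* There is a random map $\pi:\Delta_k\to[k]$ with $\Pr[\pi(x)=a]=x_a$ and $\Pr[\pi(x)\ne\pi(x')]\le\|x-x'\|_1$.

*Theorem 2.5 (Implicit hidden partition [11]):* There is an absolute constant $\alpha>0$ such that the following holds for every sufficiently large constant $T$. A stream presents, in turn, $T$ independent uniformly random matchings of $\alpha N$ edges on $[N]$, with a bit on each edge. In the YES case the bit on $\{u,v\}$ is $X_u\oplus X_v$, for a hidden uniform $X\in\{0,1\}^N$. In the NO case the bits are independent and uniform. Distinguishing the cases with probability $2/3$ in one pass requires $\Omega_T(N)$ bits.

## III. Streaming Normalized Cut Algorithm

Let $\gamma\le\beta/4$ be a small constant with $1/\gamma$ an integer. We choose it at the end. Put
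$$J=\gamma^{-1},\quad M=\gamma^{-2},\quad t=\gamma^{-3},\quad C=18(2t+4)^2,\quad \Lambda_s=n^{C^{s-J}}\ \ (0\le s\le J).$$
The algorithm works at $J$ scales in parallel. At scale $s\in[J]$ it uses
$$\Lambda=\Lambda_s,\qquad r=\sqrt{\ln\Lambda_{s-1}},\qquad R=(2t+2)r,\qquad B=\Lambda^{1/18},\qquad p=B^{-2}.$$
Each scale has its own sample $S$ and its own lists $Q_\ell$. An index is always stored together with its point. The quantities in Steps 4 and 5 are defined in Section III-B.

**Algorithm 1: StrmNCut**

*On reading $\mathbf y_j$:*

1. With probability $\Lambda_0^{-1/2}$, add $j$ to $U$.
2. At each scale, with probability $p$, add $j$ to $S$ and open an empty list $Q_j$.
3. At each scale, append $j$ to every open list $Q_\ell$ with $\|\mathbf y_j-\mathbf y_\ell\|\le R$. If $|Q_\ell|>B$, set $Q_\ell=\{\ell\}$ and close the list.

*After the pass:*

4. Select the scale with the largest $\widehat V$.
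5. At that scale, return the minimum $Z$ of $\sum_a\widehat{\mathrm{cut}}_a(\omega)/\widehat{\mathrm{vol}}_a(\omega)$ over all stored parameters $\omega$ such that $\widehat{\mathrm{vol}}_a(\omega)\ge(\beta-\sqrt\gamma)\widehat V$ for every $a$.

### A. Affinity Matrix Decomposition

**Degrees (Step 1).** Let $d_i^{(s)}$ be the sum of those $w_{ij}$ that are at most $1/\Lambda_s$. Let $\tilde d_i$ and $\tilde d_i^{(s)}$ be the sums defining $d_i$ and $d_i^{(s)}$, restricted to $j\in U$ and multiplied by $\Lambda_0^{1/2}$.

By Bernstein's inequality, a sum of independent terms in $[0,a]$ with mean $\mu$ lies within $\mu/2+O(a\ln n)$ of $\mu$ with probability $1-n^{-2}$. So, with probability $1-o(1)$, for all $i$ and $s$,
$$|\tilde d_i-d_i|\le \tfrac12(d_i+\Lambda_0),\qquad|\tilde d^{(s)}_i-d^{(s)}_i|\le\tfrac12(d^{(s)}_i+1). \tag{2}$$
From now on we fix a set $U$ satisfying (2). Call $i$ *$s$-dense* if $\tilde d_i\ge2\Lambda_s$. By (2), an $s$-dense point has $d_i\ge\Lambda_s$, and every other point has $d_i<5\Lambda_s$.

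**Light and Heavy Pairs.** A pair $(i,j)$, possibly with $i=j$, is *$s$-light* if $w_{ij}\le1/\Lambda_s$ or both points are $s$-dense. Every $s$-light pair is $(s-1)$-light. At scale $s$ we define two symmetric matrices:

- $L$ keeps the entries of $W$ on the $s$-light pairs.
- $H$ keeps the entries of $W$ on the pairs that are not $(s-1)$-light.

All other entries of $L$ and $H$ are zero. Pairs in neither matrix are *dropped*. A point $i$ is *active* if row $i$ of $H$ is nonzero. Put $b_i=3\tilde d_i$ if $i$ is $s$-dense, and $b_i=2\tilde d_i^{(s)}+1$ otherwise. The numbers $L_{ij}$, $H_{ij}$ and $b_i$ can be computed from $\mathbf y_i$, $\mathbf y_j$ and $U$.

*Lemma 3.1:* At some scale the dropped entries sum to at most $\gamma V$. At every scale:

1. $\sum_jL_{ij}^2\le d_i^2/\Lambda$ and $\max\{1,\sum_jL_{ij}\}\le b_i\le6d_i$.
2. If $H_{ij}>0$, then $\|\mathbf y_i-\mathbf y_j\|\le r$.
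3. At most $B$ stream points lie within distance $R$ of an active point.

*Proof:* Each pair is dropped at no more than one of the $J$ scales, which gives the first claim.

Both kinds of light pair satisfy $w_{ij}\le d_i/\Lambda$. This bounds $\sum_jL_{ij}^2$. For an $s$-dense point, (2) gives $d_i/3\le\tilde d_i\le2d_i$. For any other point, $\sum_jL_{ij}=d_i^{(s)}\le b_i\le3d_i^{(s)}+2\le5d_i$. This proves 1.

If $H_{ij}>0$, then $w_{ij}>1/\Lambda_{s-1}$, which is 2. Moreover, one of $i,j$ has degree below $5\Lambda_{s-1}$. Apply (1) to that point with radius $R+r$. The count in 3 is then at most $5\Lambda_{s-1}^{1+(2t+3)^2}\le\Lambda_{s-1}^{(2t+4)^2}=B$. ■

**Fractional Clusterings.** For a matrix $f$ whose rows lie in $\Delta_k$, define
$$\mathrm{vol}_a(f)=\mathbf 1^\top(H+L)\mathbf f_a,\qquad
\mathrm{cut}_a(f)=\tfrac12\sum_{i,j}H_{ij}|f_{ia}-f_{ja}|+\mathbf f_a^\top L(\mathbf 1-\mathbf f_a).$$
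For the indicator matrix of a partition, these are its volumes and cuts in $H+L$. The heavy term is convex. For the light term, all $\mathbf x,\mathbf x'\in[0,1]^n$ satisfy
$$|\mathbf x^\top L(\mathbf 1-\mathbf x)-\mathbf x'^\top L(\mathbf 1-\mathbf x')|=|(\mathbf 1-\mathbf x-\mathbf x')^\top L(\mathbf x-\mathbf x')|\le\|L(\mathbf x-\mathbf x')\|_1. \tag{3}$$

### B. Streaming Cluster Construction

**A Local Rule.** Let $\psi(x)=\sqrt{x^2+\gamma^2}-\gamma$. Then $|x|-\gamma\le\psi(x)\le|x|$ and $0\le\psi''\le1/\gamma$.

A *parameter* $\omega$ consists of a vector $c\in[1,2/\beta]^k$ and, for each $\tau\in[t]$, a vector $\mu^\tau\in\mathbb R^k$ and a matrix $g^\tau\in\mathbb R^{n\times k}$. Given $\omega$ and $Q\subseteq[n]$, put for $i\in Q$
$$u_i=b_i+\sum_{j\in Q}H_{ij},\qquad h_i^\tau=(Lg^\tau)_i+\mu^\tau\sum_{j\in Q}H_{ij}.$$
Start from $f_i^0=(1/k,\dots,1/k)$ and iterate
$$f_i^\tau=\Pi\Big(f_i^{\tau-1}-\frac1{3Mu_i}\Big[h_i^\tau+\sum_{j\in Q}H_{ij}\;c\odot\psi'(f_i^{\tau-1}-f_j^{\tau-1})\Big]\Big). \tag{4}$$
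Here $\Pi$ is Euclidean projection onto $\Delta_k$, and the product $\odot$ and the function $\psi'$ act entrywise. Let $f^\omega(Q)$ have rows $f_i^t$ for $i\in Q$ and zero rows elsewhere. Write $f^\omega=f^\omega([n])$.

*Lemma 3.2:* Row $i$ of $f^\omega(Q)$ depends on $Q$ only through its points within distance $tr$ of $\mathbf y_i$. If two parameters have the same $c$, their outputs $f,f'$ on $Q$ satisfy
$$\sum_{i\in Q}u_i\|f_i-f_i'\|\le2^t\sum_{\tau}\sum_{i\in Q}\|h_i^\tau-h_i'^\tau\| .$$

*Proof:* The first claim follows from Lemma 3.1(2) by induction on $\tau$. For the second, let $e_\tau$ be the left side after $\tau$ steps. The map $\Pi$ is nonexpansive, $\psi'$ is $1/\gamma$-Lipschitz, and $2c_a/\gamma\le M$. Hence (4) gives $e_\tau\le\frac43e_{\tau-1}+\sum_{i\in Q}\|h_i^\tau-h_i'^\tau\|$. ■

**The Estimator (Steps 2 and 3).** For $f=f^\omega(Q)$, let
$$\Phi(Q)=(f,v,x),\qquad v_a=\sum_{i,j\in Q}H_{ij}f_{ia},\qquad x_a=\tfrac12\sum_{i,j\in Q}H_{ij}|f_{ia}-f_{ja}| .$$
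For every $\ell\in[n]$, let $Q_\ell$ be the list that the algorithm would hold at the end if $\ell$ were sampled. Define the increment
$$I_\ell=\Phi(Q_\ell)-\Phi(Q_\ell\setminus\{\ell\}).$$
Let $Q'_\ell$ consist of $\ell$ and the active points of $Q_\ell$.

*Lemma 3.3:* We have $\sum_\ell I_\ell=\Phi([n])$. Replacing $Q_\ell$ by $Q'_\ell$ does not change $I_\ell$. Each $Q'_\ell$ has at most $B$ elements, and each index lies in at most $B$ of these sets.

*Proof:* An inactive point contributes the same amount to $\Phi(Q)$ for every $Q$ containing it, and affects no other point. This gives the second claim. The third follows from Step 3 and Lemma 3.1(3).

For the first claim, it suffices to show that
$$I_\ell=\Phi(\{\ell,\dots,n\})-\Phi(\{\ell+1,\dots,n\}),$$
since these differences telescope. If $\ell$ is inactive, both sides equal $\Phi(\{\ell\})$. If $\ell$ is active, its list is never closed, so it contains every $j\ge\ell$ within distance $R$ of $\mathbf y_\ell$. By Lemma 3.2, $\Phi(Q)$ is a sum over $i$ of terms that depend only on the points of $Q$ within $(t+1)r$ of $\mathbf y_i$. Removing $\ell$ changes only the terms with $\|\mathbf y_i-\mathbf y_\ell\|\le(t+1)r$. Those terms depend only on points within $R$ of $\mathbf y_\ell$. ■

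Put $(\hat f,\hat v,\hat x)=p^{-1}\sum_{\ell\in S}I_\ell$, and define
$$\widehat{\mathrm{vol}}_a(\omega)=\hat v_a+\sum_{a'}\hat{\mathbf f}_a^\top L\hat{\mathbf f}_{a'},\qquad
\widehat{\mathrm{cut}}_a(\omega)=\hat x_a+\sum_{a'\ne a}\hat{\mathbf f}_a^\top L\hat{\mathbf f}_{a'} .$$
With $\Phi([n])$ in place of its estimate, these formulas give exactly $\mathrm{vol}_a(f^\omega)$ and $\mathrm{cut}_a(f^\omega)$. Let $\widehat V=\sum_a\widehat{\mathrm{vol}}_a(\omega)$. It does not depend on $\omega$, because rows in $\Delta_k$ sum to one.

**The Search Space (Step 5).** Let $\Gamma$ be the set of multiples of $\zeta=\gamma2^{-t}/t$ in $[-M,M]$. A parameter is *discrete* if the entries of $c$ are multiples of $\gamma$, those of each $\mu^\tau$ lie in $\Gamma$, and those of each $g^\tau$ lie in $p^{-1}\Gamma$. It is *stored* if, in addition, the rows of each $g^\tau$ outside $S$ are zero. For a stored parameter, all the estimates above can be computed from the memory.

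### C. Computational Complexity

Let $\delta=C^{-J}/2$. With probability $1-o(1)$, we have $|U|\le2n^{1-\delta}$, and each scale has $|S|\le 2pn$ and so stores $O(pnB)=O(n/B)$ points. The memory is therefore $O_\gamma(n^{1-\delta})$ points. An update computes at most one distance per stored point. Step 5 enumerates $\exp(O_\gamma(|S|))$ parameters one at a time, using $O_\gamma(1)$ further numbers per stored point.

### D. Theoretical Analysis

We show that the estimates are uniformly accurate, that some stored parameter is nearly optimal, and that every fractional clustering can be rounded.

*Proposition 3.4:* With probability $1-o(1)$, simultaneously for every scale, every discrete $\omega$ and every $a$,
$$|\widehat{\mathrm{vol}}_a(\omega)-\mathrm{vol}_a(f^\omega)|+|\widehat{\mathrm{cut}}_a(\omega)-\mathrm{cut}_a(f^\omega)|\le V/\sqrt B=o(V).$$

*Proof:* Fix the scale, the label $a$, and the vectors $c,\mu^1,\dots,\mu^t$. There are $O_\gamma(1)$ such choices. Let $\theta=(g,\mathbf z)$ range over all discrete $g=(g^1,\dots,g^t)$ and all $\mathbf z\in\{-1,0,1\}^n$. This finite set does not depend on $S$.

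Let $\phi_\ell(\theta)$ be one of three quantities: the $v_a$ component of $I_\ell$, its $x_a$ component, or the inner product of $L\mathbf z$ with its $\mathbf f_a$ component. Let $\xi_\ell$ indicate that $\ell\in S$. By Lemma 3.3, the corresponding estimation error is
$$X(\theta)=\sum_\ell(\xi_\ell/p-1)\,\phi_\ell(\theta).$$

Let $\Psi_\ell(\theta)$ list the entries of $L\mathbf z,Lg^1,\dots,Lg^t$ in the rows $Q'_\ell$. It has at most $(kt+1)B$ entries. On any set $Q$, changing $f$ to $f'$ changes each of $v_a$, $x_a$ and $(L\mathbf z)^\top\mathbf f_a$ by at most $\sum_iu_i|f_{ia}-f'_{ia}|$. For the last quantity this uses $|(L\mathbf z)_i|\le b_i\le u_i$. Also, the $f$ component of $I_\ell$ has entries in $[-1,1]$. Lemma 3.2, applied to $Q'_\ell$ and to $Q'_\ell\setminus\{\ell\}$, now gives
$$|\phi_\ell(\theta)-\phi_\ell(\theta')|\le2^{t+1}\|\Psi_\ell(\theta)-\Psi_\ell(\theta')\|_1\le O_\gamma(\sqrt B)\,\|\Psi_\ell(\theta)-\Psi_\ell(\theta')\| .$$
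We symmetrize, condition on $\xi$, and apply Theorem 2.3. For either sign,
$$\mathbb E\max_\theta(\pm X(\theta))\le\frac2p\,\mathbb E\max_\theta\sum_\ell\sigma_\ell\xi_\ell\phi_\ell(\theta)\le O_\gamma\Big(\frac{\sqrt B}p\Big)\,\mathbb E\max_\theta\sum_{\ell,i}\sigma_{\ell i}\Psi_\ell(\theta)_i .$$

The last sum is linear in the $kt+1$ columns of $\theta$, whose entries are at most $M/p$ in absolute value. By Lemmas 3.3 and 3.1(1), each column contributes at most
$$\frac Mp\sum_j\mathbb E\Big|\sum_\ell\sum_{i\in Q'_\ell}\sigma_{\ell i}L_{ij}\Big|\le\frac Mp\sum_j\Big(B\sum_iL_{ij}^2\Big)^{1/2}\le\frac{MV}p\sqrt{\frac B\Lambda}.$$
Since $p=B^{-2}$ and $\Lambda=B^{18}$, we obtain $\mathbb E\max_\theta(\pm X(\theta))=O_\gamma(V/B^4)$.

Next, $|\phi_\ell(0)|\le B^2$. Hence $\mathbb E|X(0)|\le B^3\sqrt n\le V/B^6$, because $V\ge n\ge B^{18}$. As $\mathbb EX(0)=0$,
$$\mathbb E\max|X|\le\mathbb E|X(0)|+\mathbb E\max X+\mathbb E\max(-X)=O_\gamma(V/B^4).$$
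This bounds the expected maximum over $g$ of each of $|\hat v_a-v_a|$, $|\hat x_a-x_a|$ and $\|L(\hat{\mathbf f}_a-\mathbf f_a)\|_1$, where $(f,v,x)=\Phi([n])$.

By Lemma 3.3, the entries of $\hat f$ are at most $B/p=B^3$ in absolute value. Therefore
$$|\hat{\mathbf f}_a^\top L\hat{\mathbf f}_{a'}-\mathbf f_a^\top L\mathbf f_{a'}|\le B^3\|L(\hat{\mathbf f}_{a'}-\mathbf f_{a'})\|_1+\|L(\hat{\mathbf f}_a-\mathbf f_a)\|_1 .$$
Summing over the choices fixed at the start, the largest error at a scale has expectation $O_\gamma(V/B)$. Markov's inequality and a union bound over the scales finish the proof. ■

Let $A_1^*,\dots,A_k^*$ be an optimal $\beta$-balanced partition, with indicator matrix $f^*$. Let $c_a$ be $V/\mathrm{vol}(A_a^*)$ rounded up to a multiple of $\gamma$.

*Proposition 3.5:* With probability $1-o(1)$, every scale has a stored parameter $\omega$ such that
$$|\mathrm{vol}_a(f^\omega)-\mathrm{vol}_a(f^*)|=O(\gamma V)\ \text{ for all }a,\qquad\sum_ac_a\mathrm{cut}_a(f^\omega)\le\sum_ac_a\mathrm{cut}_a(f^*)+O(\gamma V). \tag{5}$$

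*Proof:* Take $Q=[n]$, so that $\sum_iu_i\le7V$. Consider the convex function
$$F(f)=\sum_a\Big[\frac{c_a}2\sum_{i,j}H_{ij}\psi(f_{ia}-f_{ja})+\frac M2\sum_i\frac{(L(\mathbf f_a-\mathbf f^*_a))_i^2}{u_i}+\frac M{2V}\big(\mathbf 1^\top H(\mathbf f_a-\mathbf f_a^*)\big)^2\Big].$$
We use the Euclidean norm $\|f\|_u^2=\sum_iu_i\|f_i\|^2$. Along a direction $\mathbf z$ in column $a$, the second derivatives of the three terms are at most
$$\frac{c_a}{2\gamma}\sum_{i,j}H_{ij}(z_i-z_j)^2,\qquad M\sum_i\frac{(L\mathbf z)_i^2}{u_i},\qquad\frac MV(\mathbf 1^\top H\mathbf z)^2 .$$
Row $i$ of $H$ and row $i$ of $L$ each sum to at most $u_i$. So, by Cauchy–Schwarz, each expression is at most $M\sum_iu_iz_i^2$. Thus $F$ has a $3M$-Lipschitz gradient in this norm.

Projected gradient descent on $F$ over $\Delta_k^n$, in this norm, is exactly (4) with
$$g^\tau_{ja}=\frac{M\,(L(\mathbf f_a^{\tau-1}-\mathbf f_a^*))_j}{u_j},\qquad\mu_a^\tau=\frac MV\,\mathbf 1^\top H(\mathbf f_a^{\tau-1}-\mathbf f_a^*).$$
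These numbers lie in $[-M,M]$ and do not depend on $S$. Every point of $\Delta_k$ is within distance 1 of the uniform vector. So Theorem 2.2 shows that the output $f$ satisfies
$$F(f)\le F(f^*)+\frac{21MV}{2t}\le F(f^*)+11\gamma V=O(V).$$

All terms of $F$ are nonnegative. Cauchy–Schwarz and $M=\gamma^{-2}$ then give
$$\|L(\mathbf f_a-\mathbf f_a^*)\|_1=O(\gamma V),\qquad|\mathbf 1^\top H(\mathbf f_a-\mathbf f_a^*)|=O(\gamma V).$$
This controls the volumes and, by (3), the light part of each cut. The heavy parts are controlled by $F(f)\le F(f^*)+11\gamma V$, since $|x|-\gamma\le\psi(x)\le|x|$ and the two penalty terms vanish at $f^*$. Hence (5) holds for this parameter.

It remains to make the parameter a stored one. First round all entries of $g$ and $\mu$ to $\Gamma$, and call the rounded matrices $\bar g^\tau$. This changes each $h^\tau$ by at most $k\zeta V$ in $\ell_1$. Then replace row $j$ of $\bar g^\tau$ by $(\xi_j/p)\bar g^\tau_j$. By Lemma 3.1(1), the resulting change in $h^\tau_{ia}$ has mean zero and standard deviation at most $Md_i/\sqrt{p\Lambda}$. So its $\ell_1$ norm is $o(V)$ with probability $1-o(1)$.

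By Lemma 3.2, the new output $f'$ satisfies $\sum_iu_i\|f_i-f_i'\|\le k\gamma V+o(V)$. By (3), no $\mathrm{vol}_a$ or $\mathrm{cut}_a$ changes by more than this. ■

The next proposition is where Euclidean geometry is needed. Put $\chi_2=1$, and $\chi_k=16$ for $k\ge3$.

*Proposition 3.6:* Consider a scale at which the dropped entries sum to at most $2\gamma V$. Let $f$ have rows in $\Delta_k$, and suppose that $V_a=\sum_id_if_{ia}\ge\beta V/2$ for all $a$. There is a random partition $A_1,\dots,A_k$ with
$$\mathbb E\,(\mathrm{vol}(A_a)-V_a)^2\le2\gamma V^2,\qquad\mathbb E\sum_a\frac{\mathrm{cut}(A_a)}{V_a}\le\chi_k\sum_a\frac{\mathrm{cut}_a(f)}{V_a}+O(\gamma).$$

*Proof:* Fix any weights $\lambda_a=(1\pm O(\gamma))/V_a$. It suffices to prove the second inequality with $\lambda_a$ in place of $1/V_a$. We first construct a random map $\pi:\Delta_k\to[k]$ with $\Pr[\pi(x)=a]=x_a$ and
$$\mathbb E\sum_a\lambda_a\big|1_{\pi(x)=a}-1_{\pi(x')=a}\big|\le\chi_k\sum_a\lambda_a|x_a-x_a'|. \tag{6}$$
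For $k=2$, compare $x_1$ with a uniform threshold in $[0,1]$.

For $k\ge3$, form the groups $G_h=\{a:2^h\le\lambda_a<2^{h+1}\}$ for $h\in\mathbb Z$. Lay out their $x$-masses along $[0,1]$ in decreasing order of $h$, and select a group by one uniform point. Then select a label by applying Theorem 2.4 to $x$ normalized on that group. Put $e_h=\sum_{a\in G_h}|x_a-x'_a|$.

- Exactly one of $x,x'$ selects $G_h$ with probability at most $2\sum_{h'\ge h}e_{h'}$.
- If the two masses of $G_h$ are $q\le q'$, both select it with probability at most $q$. Their labels then differ with probability at most $2e_h/q'$.

So the left side of (6) is at most $\sum_h2^{h+1}\big(2\sum_{h'\ge h}e_{h'}+4e_h\big)\le16\sum_h2^he_h$, as required.

Now draw a standard Gaussian vector $\mathbf a\in\mathbb R^m$, and divide the line into randomly shifted intervals of length $r/\gamma$. Active points whose projections $\langle\mathbf a,\mathbf y_i\rangle$ fall in the same interval form a *cell*. Each inactive point is a cell by itself. Each cell draws an independent copy of $\pi$, and point $i$ receives the label $\pi(f_i)$.

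A pair with $H_{ij}>0$ lies in different cells with probability at most $\gamma$, by Lemma 3.1(2). A pair at distance more than $R\ge r/\gamma^2$ shares a cell with probability at most $\Pr[|N(0,1)|\le\gamma]\le\gamma$.

Whatever the cells are, the label of $i$ has distribution $f_i$. Hence $\mathbb E\,\mathrm{vol}(A_a)=V_a$. By Lemma 3.1(3) and (1),
$$\mathrm{Var}(\mathrm{vol}(A_a))\le\sum_{i,j}d_id_j\Pr[i,j\text{ share a cell}]\le\gamma V^2+BV^{3/2}\le2\gamma V^2 .$$

Finally, $\sum_a\lambda_a\mathrm{cut}(A_a)=\frac12\sum_{i,j}w_{ij}Y_{ij}$, where $Y_{ij}=\sum_a\lambda_a|1_{i\in A_a}-1_{j\in A_a}|=O(1/V)$. If $i,j$ share a cell, (6) bounds the conditional mean of $Y_{ij}$. If they do not, the conditional mean is
$$\sum_a\lambda_a\big(f_{ia}(1-f_{ja})+f_{ja}(1-f_{ia})\big). \tag{7}$$
Expression (7) is at least $\sum_a\lambda_a|f_{ia}-f_{ja}|$. So $\chi_k$ times (7) bounds $\mathbb EY_{ij}$ for every pair, and we use this bound on the entries of $L$. On the entries of $H$ we use (6), and the separated pairs add $O(\gamma)$ in expectation. The dropped pairs add $O(\gamma)$ as well. ■

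**Putting it all Together.**

*Theorem 3.7:* Fix $k\ge2$, $0<\beta<1/k$ and $0<\varepsilon\le1/2$. There are a choice of $\gamma$ and an exponent $\delta\ge\exp(-O(\varepsilon^{-3}\log(1/\varepsilon)))$ with the following property. Take any stream of $n$ points, with $n$ known, in any dimension, and its Gaussian affinity matrix with unit diagonal. With probability $1-o(1)$:

1. Algorithm StrmNCut makes one pass, stores $O_\gamma(n^{1-\delta})$ points and numbers, and returns $Z$ with
$$\mathrm{OPT}/\chi_k-\varepsilon\le Z\le\mathrm{OPT}+\varepsilon,$$
where $\chi_2=1$ and $\chi_k=16$ for $k\ge3$.
2. Its memory and the data define a random partition that is $(\beta-\varepsilon)$-balanced with probability at least $1-\varepsilon$ and has expected normalized cut at most $\chi_k\mathrm{OPT}+\varepsilon$. One further pass, within the same memory bound, outputs the labels of any $n^{0.9}$ given stream points.

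*Proof:* Assume the events of Propositions 3.4 and 3.5. At every scale, $\widehat V$ is within $o(V)$ of the sum of the entries of $H+L$. By Lemma 3.1, the scale selected in Step 4 therefore drops at most $2\gamma V$, and there $\widehat V=(1\pm O(\gamma))V$.

Let $\omega$ be the parameter of Proposition 3.5 at this scale. Then $\widehat{\mathrm{vol}}_a(\omega)=\mathrm{vol}(A_a^*)\pm O(\gamma V)$. So $\omega$ is feasible in Step 5 once $\gamma$ is small, and $V/\widehat{\mathrm{vol}}_a(\omega)=c_a\pm O(\gamma)$. Since $\mathrm{cut}_a(f^*)\le\mathrm{cut}(A_a^*)$, inequality (5) gives
$$Z\le\frac1V\sum_ac_a\mathrm{cut}_a(f^\omega)+O(\gamma)\le\mathrm{OPT}+O(\gamma).$$

Conversely, let $\omega$ attain $Z$, and put $f=f^\omega$. Then $V_a=\widehat{\mathrm{vol}}_a(\omega)\pm O(\gamma V)$. Hence $V_a\ge(\beta-O(\sqrt\gamma))V$ and $\sum_a\mathrm{cut}_a(f)/V_a\le Z+O(\gamma)$. Round $f$ by Proposition 3.6, with $\lambda_a=1/\widehat{\mathrm{vol}}_a(\omega)$.

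By Chebyshev's inequality, with probability at least $1-2k\gamma^{1/3}$ every $\mathrm{vol}(A_a)$ is within $\gamma^{1/3}V$ of $V_a$. On this event the partition is $(\beta-O(\gamma^{1/3}))$-balanced. A normalized cut always lies in $[0,k]$. So its expectation is at most $\chi_kZ+O(\gamma^{1/3})$, with or without conditioning on the event. Lemma 2.1 now gives $\mathrm{OPT}\le\chi_kZ+O(\gamma^{1/3})$.

Choose $\gamma=\Theta(\varepsilon^3)$ small enough. This proves the error bounds, and Section III-C gives the memory bound and the value of $\delta$.

In the further pass, collect the points within $R$ of each given point, and stop collecting once there are more than $B$. If there are more than $B$, the point is inactive and its row of $f$ needs no neighbors. Otherwise Lemmas 3.1 and 3.2 let us compute its activity and its row of $f$. The Gaussian vector, the shift and the copies of $\pi$ for the cells of the given points then determine their labels. This stores $O(n^{0.9}B)=O(n^{0.96})$ points. ■

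## IV. Discussions

We compare Theorem 3.7 with earlier work and identify the ideas that it borrows.

**Sketches and Coresets.** The method of [22] is fast and uses little memory, but its guarantee does not concern cuts of the true graph. Jourdan *et al.* [9] reduce normalized cut to weighted kernel $k$-means and apply coresets, with the degrees given. That objective equals $\mathrm{NCut}+\sum_i1/d_i-k$. The shift can be of order $n$, in which case a constant relative error says nothing about the cut. Sparsifiers, whether for edge streams [12] or for kernel graphs [16], keep all $n$ vertices.

**Clustering Oracles.** Sublinear clustering oracles [10], [20] assume a well-clustered graph and make adaptive neighbor queries. Theorem 3.7 needs neither, and its estimate is also meaningful when the best cut is poor.

**Other Objectives on Point Streams.** Streaming algorithms are known for Euclidean Max-Cut [5], where weights grow with distance. Recent work treats correlation clustering cost in node-arrival streams [15] and statistics of Gaussian kernel densities [23]. None of these estimates a minimum balanced cut.

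**Origins of the Techniques.** Enumerating values on a sample comes from work on dense graphs [8], [1], which was extended to graphs of large degree in [7], [4]. Saxena *et al.* [19] simulate local algorithms in a stream. Telescoping over suffixes is the device of Alon, Matias and Szegedy [2]. The cells in Proposition 3.6 are the hash buckets of [6], and the rounding within a cell follows Kleinberg and Tardos [13]. Preserving balance through weak average correlation appears in [18]. What is new here is that every Gaussian kernel graph splits into two parts to which these methods apply, and that one sample controls the interaction between the parts.

## V. Lower Bounds

In this section $k=2$, and algorithms succeed with probability at least $0.9$.

### A. A Hard Bipartite Graph

Take the stream of Theorem 2.5 and orient each edge at random. Build a bipartite multigraph $G$ whose sides are both copies of $[N]\times\{0,1\}$. An edge $(u,v)$ with bit $w$ yields two edges of $G$, joining left vertex $(u,x)$ to right vertex $(v,x\oplus w)$ for $x=0,1$. Thus $G$ has $4N$ vertices, maximum degree at most $T$, and an edge set $E$ of size $2\alpha TN$.

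In the YES case, the value $x\oplus X_u$ splits $G$ into two vertex-disjoint halves. Flipping $x$ is an automorphism that exchanges them.

Given a two-coloring of $E$, call a vertex *mixed* if it meets both colors.

*Lemma 5.1:* Fix $0<\rho\le\alpha$ and let $T$ be a sufficiently large constant. In the NO case, with probability $1-o(1)$, every coloring with at least $2\rho TN$ edges of each color has at least $\rho N$ mixed vertices.

*Proof:* Fix a left set and a right set, each with at least $\rho N$ vertices. Reveal each matching in random order. During its first $\lfloor\rho N/8\rfloor$ edges, at least $\rho N/2$ vertices of each set lie over unused elements of $[N]$. So each such edge joins the two sets with conditional probability at least
$$\frac{(\rho N/2)(\rho N/2-2)/2}{2N^2}\ge\frac{\rho^2}{20}.$$
For large $T$, a union bound over at most $16^N$ choices shows that, with probability $1-o(1)$, every two such sets are joined.

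Each color meets at least $2\rho N$ vertices on each side. Suppose fewer than $\rho N$ vertices are mixed. Then at least $\rho N$ left vertices meet only the first color, and at least $\rho N$ right vertices meet only the second. No edge can join these two sets, a contradiction. ■

### B. The Two Kernels

*Theorem 5.2:* For every $0<\beta<1/2$ there is $\varepsilon>0$ such that, for infinitely many $n$, estimating $\mathrm{OPT}$ to within $\varepsilon$ in one pass over $n$ points in dimension $O(n)$ requires:

1. $\Omega(n)$ bits for the cosine kernel, even on nonnegative unit vectors with two nonzero coordinates;
2. $\Omega(n^{1/104})$ bits for the Gaussian kernel, even on points with $O(\log n)$ nonzero coordinates.

*Proof:* Put $\rho=\alpha^2\beta/8$, and fix $T$ large enough for Theorem 2.5 and Lemma 5.1. The lemma then applies whenever each color has at least $\alpha\beta|E|/8$ edges.

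In both constructions, each edge $e=(u,v)$ of $G$ produces the same number of points. Each of these has degree between $(\deg u+\deg v)/2$ and $4T$. Since $\sum_v(\deg v)^2\ge|E|^2/N$, this gives $\alpha Tn\le V\le4Tn$. Each side of a $\beta$-balanced partition therefore has at least $\alpha\beta n/4$ points.

By Theorem 2.5, it suffices to show that $\mathrm{OPT}=o(1)$ in the YES case, and that every balanced partition cuts weight $\Omega(n)$ when the conclusion of Lemma 5.1 holds.

*Cosine kernel.* The edge $(u,v)$ produces the single point $(\mathbf e_u+\mathbf e_v)/\sqrt2$. In the YES case $\mathrm{OPT}=0$. In the NO case, a balanced partition has at least $\rho N$ mixed vertices, and each contributes at least $1/2$ to the cut.

*Gaussian kernel.* Place $\mathbb Z_6$ on a regular hexagon of squared side length $\ln4$. The kernel values from one vertex sum to
$$1+2\cdot4^{-1}+2\cdot4^{-3}+4^{-4}=393/256 .$$
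Let $\pi_0$ map an element to its pair in $\{01,23,45\}$, and let $\pi_1$ map it to its pair in $\{12,34,50\}$. Put $D=\lceil57\ln N\rceil$. For $x\in\mathbb Z_6^D$, let $\mathbf p(x)\in\mathbb R^{2D}$ concatenate the hexagon vertices, and apply $\pi_0,\pi_1$ coordinatewise. The edge $e=(u,v)$ produces a *cloud* of $6^D$ points
$$\mathbf y_{e,x}=\big(\mathbf p(x),\ \nu\,\mathbf e_{(u,\pi_0(x))},\ \nu\,\mathbf e_{(v,\pi_1(x))}\big),\qquad e^{-2\nu^2}=(4/5)^D .$$
Then $n=6^D|E|=O(N^{104})$. Call the last two blocks the left and right *tags*. Each tag in which two points differ multiplies their weight by $(4/5)^D$.

For $b=0,1$, let $P_b$ be the $6\times6$ matrix that has the block $\left(\begin{smallmatrix}4/5&1/5\\1/5&4/5\end{smallmatrix}\right)$ on each pair of $\pi_b$. Put $\mathcal P_b=P_b^{\otimes D}$. These matrices are doubly stochastic and positive semidefinite. If two edges, possibly equal, share their left vertex, the weights between their clouds dominate $\mathcal P_0$ entrywise. If they share their right vertex, the weights dominate $\mathcal P_1$. This gives the lower bound on the degrees.

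For the upper bound, fix a point. The points that share both of its tags, only its left tag, or only its right tag contribute at most $T$ each. Those that share neither contribute at most
$$|E|\,(393/256)^D(4/5)^{2D}=|E|\,(393/400)^D=o(1),$$
because $57\ln(400/393)>1$. In the YES case, the two halves have equal volume and only pairs of this last kind cross between them. So $\mathrm{OPT}=o(1)$.

Each cloud is an expander. Let $\theta$ be the norm of $P_0P_1$ on mean-zero vectors. A vector whose norm is preserved by $P_0P_1$ is fixed by both factors, and so is constant. Hence $\theta<1$. The tensor power $\mathcal P_0\mathcal P_1$ also has norm $\theta$ on mean-zero vectors. For such a vector $\mathbf z$,
$$(1-\theta)\|\mathbf z\|\le\|\mathbf z-\mathcal P_0\mathbf z\|+\|\mathbf z-\mathcal P_1\mathbf z\|\le2\max_b\sqrt{\mathbf z^\top(I-\mathcal P_b)\mathbf z}.$$
Taking $\mathbf z$ to be a centered indicator shows that a set holding a fraction $a$ of a cloud cuts weight at least $\frac14(1-\theta)^2a(1-a)6^D$ inside it.

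Now suppose that, in the NO case, a balanced partition cuts weight at most $\eta n$. Let $a_e$ be the fraction of cloud $e$ on the first side, and put $m_e=\min\{a_e,1-a_e\}$. The expansion bound gives $\sum_em_e=O(\eta|E|)$. Color each edge by the majority side of its cloud. For small $\eta$, each color has at least $\alpha\beta|E|/8$ edges, so at least $\rho N$ vertices are mixed.

At each mixed vertex, choose incident edges $e,e'$ of different colors. By double stochasticity, the weight cut between their clouds is at least
$$|a_e-a_{e'}|\,6^D=(1-m_e-m_{e'})\,6^D.$$
Each edge is chosen at most twice. Summing over the mixed vertices gives $\rho N\le2\eta|E|+2\sum_em_e=O(\eta|E|)$. Hence $\eta=\Omega(1)$. ■

### C. The Balance Condition

*Proposition 5.3:* For the Gaussian kernel in dimension $O(n)$, estimating the least normalized cut over all bipartitions to within $1/25$ in one pass requires $\Omega(n)$ bits.

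*Proof:* We reduce from Index, whose randomized one-way communication complexity is linear [14]. Alice holds $x\in\{0,1\}^N$ and Bob holds $j\in[N]$. Let $e^{-2\nu^2}=1/N$. Alice streams the points $\nu\,\mathbf e_{2i-x_i}$ for $i\in[N]$, and Bob streams $(\nu+1)\mathbf e_{2j}$. Any two of Alice's points have weight $1/N$, and all degrees are at most 3.

If $x_j=1$, Bob's point has total weight $e^{-2\nu-1}=o(1)$ to the others. So the optimum is $o(1)$.

If $x_j=0$, take any bipartition, and let $A$ be a side holding $a\le N/2$ of Alice's points. If $a\ge1$, then $\mathrm{cut}(A)\ge a/2$ and $\mathrm{vol}(A)\le6a$. If $A$ is Bob's point alone, then $\mathrm{cut}(A)\ge1/e$ and $\mathrm{vol}(A)\le3$. So the optimum is at least $1/12$, and the estimate reveals $x_j$. ■

## VI. Conclusion

For fixed balance and accuracy, one pass and polynomially sublinear memory suffice to estimate the best two-way normalized cut of any Gaussian kernel graph with unit diagonal. The high-dimensional cosine kernel admits no such algorithm. Three questions remain open. The optimal memory exponent for small ε lies between 1/104 and 1 − δ. We do not know whether the factor 16 for k ≥ 3 can be removed. We also do not know whether a comparable guarantee is possible with polynomial-time post-processing.

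## References

[1] N. Alon, W. Fernandez de la Vega, R. Kannan, and M. Karpinski. Random sampling and approximation of MAX-CSPs. *JCSS*, 2003.

[2] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.

[3] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sciences*, 2009.

[4] A. Bhaskara, S. Daruki, and S. Venkatasubramanian. Sublinear algorithms for MAXCUT and correlation clustering. In *ICALP*, 2018.

[5] X. Chen, S. H.-C. Jiang, and R. Krauthgamer. Streaming Euclidean Max-Cut: Dimension vs data reduction. In *STOC*, 2023.

[6] M. Datar, N. Immorlica, P. Indyk, and V. Mirrokni. Locality-sensitive hashing scheme based on p-stable distributions. In *SoCG*, 2004.

[7] U. Feige and G. Schechtman. On the optimality of the random hyperplane rounding technique for MAX CUT. *Random Structures & Algorithms*, 2002.

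[8] O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *JACM*, 1998.

[9] B. Jourdan, G. Schwartzman, P. Macgregor, and H. Sun. Coreset spectral clustering. In *ICLR*, 2025.

[10] M. Kapralov, E. Kochetkova, and W. Wrzos-Kaminska. Spectral clustering in birthday paradox time. arXiv:2601.05883, 2026.

[11] M. Kapralov and D. Krachun. An optimal space lower bound for approximating MAX-CUT. In *STOC*, 2019.

[12] M. Kapralov, Y. T. Lee, C. Musco, C. Musco, and A. Sidford. Single pass spectral sparsification in dynamic streams. In *FOCS*, 2014.

[13] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *JACM*, 2002.

[14] I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 1999.

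[15] K. Liu, S. D. Villalobos, and Q. Zhang. Estimating correlation clustering cost in node-arrival stream. arXiv:2605.07091, 2026.

[16] P. Macgregor and H. Sun. Fast approximation of similarity graphs with kernel density estimation. In *NeurIPS*, 2023.

[17] A. Maurer. A vector-contraction inequality for Rademacher complexities. In *ALT*, 2016.

[18] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

[19] R. Saxena, N. Singer, M. Sudan, and S. Velusamy. Streaming algorithms via local algorithms for maximum directed cut. In *SODA*, 2025.

[20] R. Shen, X. Zhu, P. Peng, and Z. Huang. Sublinear spectral clustering oracle with little memory. arXiv:2604.14981, 2026.

[21] J. Shi and J. Malik. Normalized cuts and image segmentation. *IEEE TPAMI*, 2000.

[22] S. Yoo, H. Huang, and S. P. Kasiviswanathan. Streaming spectral clustering. In *IEEE ICDE*, 2016.

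[23] Q. Zhang. Streaming algorithms for Gaussian kernel density statistics. arXiv:2609.09622, 2026.
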